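\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Per}{Per}
\allowdisplaybreaks

\begin{document}

\title[Bayesian drift estimation with misspecified noise]{Non-parametric Bayesian drift estimation with a misspecified noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05, 35B27}
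\keywords{Drift coefficient; Gaussian prior; Homogenisation; Misspecification; Posterior contraction rate; Stochastic differential equation}

\begin{abstract}
We study the posterior for the gradient drift of a $d$-dimensional stochastic differential equation with unit noise, observed at a fixed time step. The data are assumed to come from a smooth, uniformly elliptic, reversible diffusion with Gaussian tails whose diffusion matrix $a$ is not the identity. For Gaussian priors of full support on the potential, the posterior is consistent for the transition density if and only if $a\leq I$ everywhere. In that case posterior draws of the drift diverge in $L_1$ on a fixed cube. For a damped Mat\'ern prior of Sobolev index $\alpha\geq(d+3)/2$ we prove upper and lower bounds which show that the contraction rate is $n^{-1/(6\alpha)}$, up to logarithmic factors, in every dimension. The rate requires a structural condition on $a\leq I$, which holds for instance if $d=1$, if $a$ is constant, or if $I-a$ is uniformly positive definite.
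\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Suppose that observations $X_0,X_\Delta,\ldots,X_{n\Delta}$ in $\R^d$, with $\Delta>0$ fixed, are modelled by the stationary solution of the stochastic differential equation
\begin{equation}
\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t,\qquad b=-\nabla V,
\end{equation}
where $W$ is a Brownian motion and the potential $V$ is unknown. Write $\pi_V\propto e^{-2V}$ for the invariant density and $p_V(t,x,y)$ for the transition density. A prior $\Pi$ on $V$ leads to the posterior
\begin{equation}
\label{bayes}
\Pi_n(B)=\frac{\int_B\pi_V(X_0)\prod_{i=1}^np_V(\Delta,X_{(i-1)\Delta},X_{i\Delta})\,\Pi(\dd V)}{\int\pi_V(X_0)\prod_{i=1}^np_V(\Delta,X_{(i-1)\Delta},X_{i\Delta})\,\Pi(\dd V)}.
\end{equation}

This is the multidimensional model of \cite{gs}. Extending the scalar result of \cite{meulen}, they proved posterior consistency in a weak topology defined through the transition operators. Their priors live on drifts that obey a uniform growth bound, which rules out Gaussian priors, and they asked for stronger topologies and for contraction rates. Since then, \cite{koskela} have allowed for jumps in the model, \cite{ns} have obtained rates for reflected scalar diffusions with both coefficients unknown, and \cite{nickl} has treated an unknown diffusivity on a bounded multidimensional domain. For Gaussian priors on a potential and continuous observations, see \cite{gr}. In all these results the model contains the truth.

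The unit dispersion coefficient in \eqref{sde} is usually justified by the fact that the noise level can be read off from the quadratic variation and then transformed away. With $\Delta$ fixed this is not possible, as \cite{zanten} and \cite{koskela} point out. It is therefore natural to ask what \eqref{bayes} does when the data come from
\begin{equation}
\label{truth}
\dd X_t=b_0(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad a=\sigma\sigma^{tr}\not\equiv I.
\end{equation}
One would expect the posterior to settle at a Kullback--Leibler projection of the truth, as in the theory of \cite{kleijn}, and this projection to be near $b_0$ when $a$ is near $I$.

We show that this expectation is wrong. Let \eqref{truth} be smooth, uniformly elliptic and reversible, with Gaussian tails, and let the prior be Gaussian with full support. If $a\leq I$, the posterior learns the \emph{true} transition density, although no member of the model has it. It does so by moving to ever wilder drifts: however small $I-a$ is, posterior draws of $b$ diverge in $L_1$ on a fixed cube. If $a\leq I$ fails at some point, no prior learns the transition density. Our main result gives the speed of the first phenomenon. For a damped Mat\'ern prior of Sobolev index $\alpha\geq(d+3)/2$, and under a structural condition on $a$, the Hellinger distance from a posterior draw to the truth is
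\begin{equation*}
n^{-1/(6\alpha)}
\end{equation*}
up to logarithmic factors, both from above and from below. For given $\alpha$ the exponent does not depend on the dimension. We know of no earlier contraction rate, and no earlier divergence result, for a non-parametric diffusion posterior with misspecified noise and fixed $\Delta$.

The mechanism is homogenisation. It is classical that a rapidly varying potential slows a diffusion down \citep{lifson,blp}, and that permeable barriers do the same \citep{tanner}. Limits of diffusion energies have been classified by \cite{camar}, without rates. In statistics, \cite{pavliotis} studied the situation opposite to ours, in which the data have a fine structure and the model has none. Here the data are smooth and the posterior creates the fine structure. General results such as those of \cite{shalizi} allow the infimum of the Kullback--Leibler divergence not to be attained. What has to be found is the value of this infimum and the prior cost of approaching it. We do this with an explicit family of thin barriers, and with a geometric inequality which shows that no other potential is substantially cheaper. Such a pairing of a construction with an ansatz-free lower bound is familiar from the study of microstructure in materials, see \cite{kohn}.

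Section \ref{main} contains the results on consistency and divergence, and Section \ref{main2} the exact rate. They are discussed in Section \ref{discussion} and proved in Section \ref{proofs}. Appendix \ref{appA} contains the estimates for the barrier construction, and Appendix \ref{appB} the remaining lemmas.

\section{Posterior consistency: transition density and drift}
\label{main}

We begin with the parameter set and the law of the data.

\begin{defin}
\label{class}
The class $\widetilde{\mathcal X}$ consists of all $\mathcal C^1$-functions $V:\R^d\to\R$ such that $\nabla V$ grows at most linearly and $e^{-2V}$ is integrable. Let $\mathbb B$ be the separable Banach space of $\mathcal C^1$-functions $G$ such that $G$ and $\nabla G$ vanish at infinity, with norm $\|G\|_{\mathbb B}=\|G\|_\infty+\|\nabla G\|_\infty$. The parameter set is
\begin{equation*}
\mathcal X=\{V(x)=|x|^2/2+G(x):G\in\mathbb B\}\subset\widetilde{\mathcal X}.
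\end{equation*}
A prior is called Gaussian with full support if under it $G$ is a centred Gaussian element of $\mathbb B$ whose law charges every ball.
\end{defin}

\begin{rem}
\label{rembasic}
For $V\in\widetilde{\mathcal X}$, equation \eqref{sde} has a unique weak solution. Its transition operators $P^V_t$ are symmetric in $L_2(e^{-2V}\dd x)$, with Dirichlet form $\frac12\int|\nabla f|^2e^{-2V}\dd x$. By the Girsanov theorem, for two drifts $b,b'$ of linear growth the Kullback--Leibler divergence between the path laws on $[0,t]$ started at $x$ is
\begin{equation}
\label{girsanov}
\frac12\,\ex^b_x\int_0^t|b-b'|^2(X_s)\dd s.
\end{equation}
For $V\in\mathcal X$, the process $e^tX_t$ is a deterministic time change of a Brownian motion with bounded drift. So $p_V$ is continuous and satisfies two-sided Gaussian bounds with constants depending on $V$, see \cite{aronson}. Together with \eqref{girsanov} this also gives the measurability needed in \eqref{bayes}. \qed
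\end{rem}

\begin{assump}
\label{standing}
The data are sampled from the stationary solution of \eqref{truth}, whose law is denoted by $\mathbb P_0$. There are a function $V_0$ and constants $c,C>0$ such that
\begin{enumerate}[(a)]
\item $\pi_0=e^{-2V_0}$ is a probability density, and the generator of \eqref{truth} is
\begin{equation*}
\mathcal Lf=\frac1{2\pi_0}\dv(\pi_0a\nabla f);
\end{equation*}
\item $\sigma$ is bounded and $a\geq cI$;
\item $\sigma$, $b_0$ and $\nabla V_0$ are smooth, and their derivatives of every order $\geq1$ are bounded;
\item $x\cdot\nabla V_0(x)\geq c|x|^2-C$ for all $x$.
\end{enumerate}
\end{assump}

Condition (a) says that the process is reversible. We write $\mu_0=\pi_0\dd x$, and $q(t,x,y)$ and $Q_t$ for the true transition densities and operators. The Hellinger distance between two finite measures with densities $m,m'$ is $\h(m,m')=\|\sqrt m-\sqrt{m'}\|_2$.

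\begin{defin}
\label{distance}
For $V\in\widetilde{\mathcal X}$ let
\begin{equation*}
\h(V)^2=\int\h^2\bigl(p_V(\Delta,x,\cdot),q(\Delta,x,\cdot)\bigr)\mu_0(\dd x).
\end{equation*}
The posterior is consistent for the transition density if $\Pi_n(\h(V)>\eps)\to0$ for every $\eps>0$.
\end{defin}

Here and below, limits of posterior probabilities are in $\mathbb P_0$-probability as $n\to\infty$.

\begin{thm}
\label{thmcons}
Let Assumption \ref{standing} hold.
\begin{enumerate}[(1)]
\item Suppose that $a(x)\leq I$ for all $x$ and that $\Pi$ is Gaussian with full support. Then the posterior is consistent for the transition density. Moreover, for all $t,\eps>0$ and every bounded measurable $f$,
\begin{equation}
\label{alllags}
\Pi_n\bigl(\|P^V_tf-Q_tf\|_{L_1(\mu_0)}>\eps\bigr)\to0.
\end{equation}
\item If $a(x)\leq I$ fails for some $x$, then $\inf_{V\in\widetilde{\mathcal X}}\h(V)>0$. Hence no prior on $\widetilde{\mathcal X}$ gives a posterior that is consistent for the transition density.
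\end{enumerate}
\end{thm}

The drift itself behaves very differently.

\begin{thm}
\label{thmdrift}
Let Assumption \ref{standing} hold with $a\leq I$ and $a\not\equiv I$, and let $\Pi$ be Gaussian with full support. There is a cube $\Lambda\subset\R^d$, not depending on $\Pi$, such that
\begin{equation*}
\Pi_n\bigl(\|b\|_{L_1(\Lambda)}\leq M\bigr)\to0\quad\text{for every }M<\infty.
\end{equation*}
\end{thm}

\section{Posterior contraction: the exact rate}
\label{main2}

For the rate we use a quantitative form of the condition $a\leq I$.

\begin{defin}
\label{decomposable}
The diffusion matrix $a$ is called decomposable if
\begin{equation}
\label{decomp}
a(x)^{-1}=I+\sum_{k}r_k(x)\,e_ke_k^{tr}
\end{equation}
for finitely many pairwise non-parallel unit vectors $e_k$ and smooth functions $r_k\geq0$ that are bounded together with all their derivatives.
\end{defin}

\begin{rem}
\label{remdecomp}
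Under Assumption \ref{standing}, a matrix $a\leq I$ is clearly decomposable if it is constant or diagonal, and so always when $d=1$. It is also decomposable if $a\leq(1-\eta)I$ for some $\eta>0$; cf.\ \cite{motzkin}. Indeed, $a^{-1}-I$ then ranges in a compact set of positive definite matrices. All positive definite matrices are congruent, so each of them has strictly positive coordinates in some basis of the symmetric matrices that consists of matrices $ee^{tr}$. The coordinates remain positive nearby, and a partition of unity on the compact set gives \eqref{decomp}. \qed
\end{rem}

\begin{assump}
\label{prior}
Under $\Pi$ we have $G(x)=(1+|x|^2)^{-m/2}Z(x)$, where $m\geq1$ and $Z$ is the centred stationary Gaussian field with spectral density proportional to $(1+|\lambda|^2)^{-\alpha}$, for some $\alpha\geq(d+3)/2$.
\end{assump}

\begin{rem}
\label{remprior}
The field $Z$ is the Mat\'ern field of smoothness $\alpha-d/2\geq3/2$. The reproducing kernel Hilbert space of $G$ is $\mathbb H=(1+|x|^2)^{-m/2}H^\alpha(\R^d)$, where $H^\alpha$ is the $L_2$-Sobolev space. It contains all smooth functions of compact support, so $\Pi$ is Gaussian with full support. The prior does not depend on $n$. \qed
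\end{rem}

Our main result is the following.

\begin{thm}
\label{thmrate}
Let Assumptions \ref{standing} and \ref{prior} hold, and suppose that $a$ is decomposable and $a\not\equiv I$. There is a constant $C$ such that
\begin{equation}
\label{rate}
\Pi_n\Bigl(n^{-1/(6\alpha)}(\log n)^{-C}\leq\h(V)\leq n^{-1/(6\alpha)}(\log n)^{C}\Bigr)\to1.
\end{equation}
Furthermore, with $\Lambda$ as in Theorem \ref{thmdrift}, for every $p\in[1,\infty]$,
\begin{equation}
\label{blowup}
\Pi_n\Bigl(\|b\|_{L_p(\Lambda)}\geq n^{(3-2/p)/(6\alpha)}(\log n)^{-C}\Bigr)\to1.
\end{equation}
\end{thm}

\begin{exam}
Take the Langevin equation $\dd X_t=-\beta X_t\dd t+\sigma\dd W_t$ in $\R^d$, with constants $\beta,\sigma>0$. If $\sigma>1$, the model \eqref{sde} stays at a positive distance from the truth. If $\sigma<1$, even if $\sigma=0.99$, the posterior under Assumption \ref{prior} learns the transition density at the rate \eqref{rate}. At the same time the $L_2(\mu_0)$-distance between a posterior draw of the drift and $-\beta x$ grows at least like $n^{1/(3\alpha)}$, up to logarithms. \qed
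\end{exam}

Theorem \ref{thmrate} rests on two deterministic statements. Together they say that accuracy $\eps$ costs a Sobolev norm of order $\eps^{1-3\alpha}$. Put $\ell=\log(1/\eps)$ and
\begin{equation*}
\KL(V)=\iint\pi_0(x)q(\Delta,x,y)\log\frac{q(\Delta,x,y)}{p_V(\Delta,x,y)}\dd x\dd y,\qquad\mathrm K(V)=\int\log\frac{\pi_0}{\pi_V}\dd\mu_0.
\end{equation*}

\begin{prop}
\label{propupper}
Let Assumption \ref{standing} hold, let $a$ be decomposable and let $\alpha\geq1$. There is a constant $C$ with the following property. For all small $\eps$ there is a smooth function $G_\eps$, supported in $\{|x|\leq2\ell\}$ and with $\|G_\eps\|_{H^\alpha}\leq\ell^C\eps^{1-3\alpha}$, such that every $V$ in
\begin{equation*}
\mathcal N_\eps=\{|x|^2/2+G:\|G-G_\eps\|_{\mathbb B}<\eps\}
\end{equation*}
satisfies $\h(V)\leq C\eps$, $\KL(V)\leq\ell^C\eps^2$ and $\mathrm K(V)\leq C$.
\end{prop}

\begin{prop}
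\label{proplower}
Let Assumption \ref{standing} hold with $a\leq I$ and $a\not\equiv I$. There are a cube $\Lambda$ and a number $\delta>0$, and for each $\alpha>d/2$ there are $c,\eps_0>0$, such that the following holds whenever $V\in\widetilde{\mathcal X}$ and $\h(V)\leq\eps\leq\eps_0$:
\begin{enumerate}[(1)]
\item $\|\nabla V\|_{L_p(\Lambda)}\geq c\,\eps^{-3+2/p}$ for all $p\in[1,\infty]$;
\item $\|\widetilde V\|_{H^\alpha(\Lambda)}\geq c\,\eps^{1-3\alpha}$ for every $\widetilde V\in H^\alpha(\Lambda)$ with $\sup_\Lambda|V-\widetilde V|\leq\delta/2$.
\end{enumerate}
\end{prop}

\begin{rem}
The exponent can be guessed as follows. Add to $V_0$ walls of thickness $w$, normal to the vectors $e_k$ and spaced $\eps$ apart. Walls of logarithmic height supply the extra resistances $r_k$ in \eqref{decomp}. The transition density then looks like a staircase, which contributes $\eps^2$ to $\h^2$. It nearly vanishes inside the walls, which contributes $w/\eps$. So one takes $w=\eps^3$. The squared Sobolev norm of the walls is about $(w/\eps)w^{-2\alpha}=\eps^{2-6\alpha}$, and this equals $n\eps^2$ when $\eps=n^{-1/(6\alpha)}$. \qed
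\end{rem}

\section{Discussion}
\label{discussion}

The uniform growth bound in \cite{gs} was imposed for the sake of the proof. Our results show that, when the noise is misspecified, it changes the asymptotic behaviour. Suppose that $a\leq I$ and $a\not\equiv I$. With the bound, the drift cannot diverge, but by Proposition \ref{proplower} the transition density cannot be learned. With a Gaussian prior of full support the transition density is learned and the drift diverges. No prior avoids both failures. A smoother Mat\'ern prior only slows the process down.

A good fit to the observed transitions is therefore no evidence that the drift has been found. By \eqref{alllags} the same is true of a good fit at any other fixed lag. The true coefficients can still be extracted from the posterior. For a test function $f$, the quotient $(P^V_tf-f)/t$ tends to $\mathcal Lf$ if first $n\to\infty$ and then $t\to0$. Reading off $b$ amounts to taking the limits in the other order.

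Several questions remain open. We have not determined the powers of the logarithms, nor the rate for matrices $a\leq I$ that are not decomposable. Our lower bounds concern posterior draws, and posterior means may behave better, since they average over the positions of the walls. When $a\leq I$ fails we do not identify the limit of the posterior. Finally, we use the reversibility of both the model and the truth throughout. Drifts that are not gradients can also speed a diffusion up, so we expect a different picture for them.

\section{Proofs}
\label{proofs}

The constants $c,C>0$ may change from line to line and do not depend on $\eps$ or $n$. We write $\|\cdot\|$ for the total variation norm, so that $\h^2(m,m')\leq\|m-m'\|\leq2\h(m,m')$ for sub-probability measures. We also use that $\h^2$ is at most the Kullback--Leibler divergence, and that $\h$ does not increase under sub-Markov kernels.

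\begin{proof}[Proof of Proposition \ref{propupper}]
Let $\psi_0$ be the probability density on $(0,1)$ proportional to $\exp(-1/(t(1-t)))$. The function $\psi(t)=\eps^{-2}\sum_{j\in\mathbb Z}\psi_0((t-j)/\eps^2)$ has period one and mean one. Define
\begin{equation}
\label{walls}
\psi_k(y)=\psi\Bigl(\frac{e_k\cdot y}\eps\Bigr),\quad\frac1\omega=1+\sum_kr_k\psi_k,\quad U=-\frac12\log\omega,\quad V_\eps=V_0+U.
\end{equation}
Let $1_k$ be the indicator of $\{\psi_k>0\}$, a union of slabs of thickness $\eps^3$ spaced $\eps$ apart. For every unit cube $J$ and $k\neq l$,
\begin{equation}
\label{volumes}
c\eps^2\leq\omega\leq1,\qquad\int_J1_k\leq C\eps^2,\qquad\int_J1_k1_l\leq C\eps^4.
\end{equation}
Outside the slabs $\omega=1$. As $\pi_0$ has Gaussian tails, it follows that
\begin{equation}
\label{mass}
\int(1-\omega)\dd\mu_0\leq C\eps^2,\qquad\int U\dd\mu_0\leq C\ell\eps^2.
\end{equation}
Choose an orthonormal basis none of whose vectors is orthogonal to an $e_k$. On a unit segment parallel to a basis vector, integration by parts gives $\int r_k(\psi_k-1)=O(\eps)$. Since $\sum_kr_k=\operatorname{tr}(a^{-1})-d$, for small $\eps$ the integral of $1/\omega$ over every such segment satisfies
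\begin{equation}
\label{segment}
\int\frac1\omega\leq1+\sup_x\operatorname{tr}(a(x)^{-1}).
\end{equation}

Let $\zeta(x)=\zeta_0(x/\ell)$, where $\zeta_0$ is a smooth function with values in $[0,1]$, equal to one for $|x|\leq1$ and to zero for $|x|\geq2$. Set $G_\eps=\zeta\cdot(V_\eps-|x|^2/2)$.

We first bound its norm. Distinguishing whether or not $1/(t(1-t))\leq3\ell$, we get
\begin{equation*}
|\psi_0^{(j)}(t)|\leq C\psi_0(t)(t(1-t))^{-2j}\leq C\ell^{2j}(\psi_0(t)+\eps^2).
\end{equation*}
Thus $|\nabla^j\psi_k|\leq C\ell^{2j}\eps^{-3j}(1+\psi_k)$. In Leibniz's formula for $\nabla^j(r_k\psi_k)$, the terms in which $r_k$ is differentiated are $O(\eps^{1-3j})$. Hence $|\nabla^j(1/\omega)|\leq C\ell^{2j}\eps^{-3j}/\omega$, and so $|\nabla^jU|\leq\ell^C\eps^{-3j}$ for each $j\geq0$. Since $U$ vanishes outside the slabs, \eqref{volumes} gives $\|\zeta U\|_{H^j}\leq\ell^C\eps^{1-3j}$ for integers $j$, and by interpolation for $j=\alpha$. The remaining part $\zeta\cdot(V_0-|x|^2/2)$ has norm at most $\ell^C$.

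Now let $V\in\mathcal N_\eps$. By Lemma \ref{lempoint}, $\h(V_\eps)\leq C\eps$. We have $|\nabla(V-V_\eps)|\leq\eps$ for $|x|\leq\ell$, and $|\nabla(V-V_\eps)|\leq C\eps^{-4}|x|$ elsewhere. The measure $\omega\mu_0$ is invariant for the potential $V_\eps$. So \eqref{girsanov} and the Gaussian tails of $\mu_0$ give
\begin{equation*}
\int\h^2\bigl(p_{V_\eps}(\Delta,x,\cdot),p_V(\Delta,x,\cdot)\bigr)\omega\,\dd\mu_0\leq\frac\Delta2\int|\nabla(V-V_\eps)|^2\omega\,\dd\mu_0\leq C\eps^2.
\end{equation*}
By \eqref{mass} the factor $\omega$ on the left can be dropped. Thus $\h(V)\leq C\eps$.

Write $V=\zeta U+V_1$. Then $|V_1(0)|\leq C$, $|\nabla V_1|\leq C(1+|x|)$ and $V_1\geq c|x|^2-C$, with constants that depend only on $V_0$. With \eqref{mass} this gives $\mathrm K(V)\leq C$. The weight $\omega^\zeta\geq\omega$ also satisfies \eqref{segment}, so Lemma \ref{lemnash}(3) applies to it. Since $q(\Delta,x,y)\leq C(1+|x|)^C$ by \eqref{supsum}, we obtain
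\begin{equation}
\label{logratio}
\log\frac{q(\Delta,x,y)}{p_V(\Delta,x,y)}\leq2U(y)+C(1+|x|+|y|)^{d+2}.
\end{equation}
Finally we use the elementary inequality
\begin{equation*}
q\log(q/p)-q+p\leq C(1+\log^+(q/p))(\sqrt q-\sqrt p)^2.
\end{equation*}
For $|x|,|y|\leq\ell$ the logarithm on the right is at most $\ell^C$. Elsewhere we bound $\log^+(q/p)(\sqrt q-\sqrt p)^2$ by $q\log^+(q/p)$, whose integral against $\mu_0(\dd x)\dd y$ over that region is at most $Ce^{-c\ell^2}$. Therefore $\KL(V)\leq\ell^C\eps^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proplower}]
Take $\Lambda$, $\delta$ and $\theta=V-V_0-c_V$ from Lemma \ref{lemperimeter}, and put $E_t=\{x\in\Lambda:|\theta(x)|>t\}$. By \eqref{thetasmall}, $|E_{\delta/2}|\leq C\eps^2$. Lemma \ref{lemperimeter} then gives $\Per(E_t)\geq c/\eps$ for $\delta<t<4\delta$. By the coarea formula, $\int_{E_\delta}|\nabla\theta|\geq c/\eps$. The same bound holds for $\nabla V$, because $\nabla V_0$ is bounded on $\Lambda$. H\"older's inequality on $E_\delta$ proves (1).

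For (2), let $\widetilde\theta=\widetilde V-V_0-c_V$, which is continuous. The set $B=\{x\in\Lambda:|\widetilde\theta(x)|>\delta\}$ is relatively open and lies in $E_{\delta/2}$. Fix a small $\kappa>0$ and consider the maximal dyadic subcubes $J$ of $\Lambda$ with $|B\cap J|>\kappa|J|$. They cover $B$, have disjoint interiors, and have total volume at most $C\eps^2/\kappa$. For small $\eps$ none of them is $\Lambda$, so maximality gives $|B\cap J|\leq2^d\kappa|J|$.

Let $J_1,J_2,\ldots$ be those of these cubes on which $\sup|\widetilde\theta|>3\delta$, and let $s_i$ be their side lengths. Their union contains $E_{4\delta}$. By Lemma \ref{lemperimeter},
\begin{equation}
\label{twosums}
\sum_is_i^{d-1}\geq c/\eps,\qquad\text{while}\qquad\sum_is_i^d\leq C\eps^2.
\end{equation}

We claim that on $J_i$ no polynomial of degree at most $\alpha$ is uniformly within $\delta/2$ of $\widetilde\theta$. The modulus of such a polynomial would exceed $5\delta/2$ somewhere, and would be at most $3\delta/2$ outside a fraction $2^d\kappa$ of $J_i$. But by equivalence of norms, the gradient of a polynomial of bounded degree is at most $C/s_i$ times its supremum norm on $J_i$. So its modulus exceeds $3/5$ of that norm on a fixed fraction of $J_i$. This is a contradiction if $\kappa=\kappa(d,\alpha)$ is small.

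On the other hand, by the Bramble--Hilbert lemma (see \cite{dupont} for non-integer $\alpha$) and the Sobolev embedding, some such polynomial is within $Cs_i^{\alpha-d/2}|\widetilde\theta|_{H^\alpha(J_i)}$ of $\widetilde\theta$. Here $|\cdot|_{H^\alpha}$ is the top-order Sobolev--Slobodeckij seminorm, whose square is superadditive over disjoint sets. Hence $\sum_is_i^{d-2\alpha}\leq C|\widetilde\theta|^2_{H^\alpha(\Lambda)}$. H\"older's inequality gives
\begin{equation*}
\sum_is_i^{d-1}\leq\Bigl(\sum_is_i^d\Bigr)^{1-1/(2\alpha)}\Bigl(\sum_is_i^{d-2\alpha}\Bigr)^{1/(2\alpha)}.
\end{equation*}
With \eqref{twosums} we find $|\widetilde\theta|^2_{H^\alpha(\Lambda)}\geq c\eps^{2-6\alpha}$. The seminorm ignores the constant $c_V$, and that of $V_0$ is finite, so (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcons}]
We start with (1). For $0<\eta\leq1/2$, the generator $(1-\eta)\mathcal L$ satisfies Assumption \ref{standing} with the same $V_0$. Its diffusion matrix is decomposable by Remark \ref{remdecomp}. Its transition density at lag $\Delta$ is $q((1-\eta)\Delta,x,y)$, which by Scheff\'e's lemma tends to $q(\Delta,x,y)$ in the distance of Definition \ref{distance} as $\eta\to0$.

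Take $\eta_j\to0$ and apply the construction of Proposition \ref{propupper} to these generators, with $\eps_j$ tending to zero sufficiently fast. We get balls $\mathcal N^j$ and functions $U_j$ such that $\sup_{\mathcal N^j}\h\to0$, $\sup_{\mathcal N^j}\mathrm K\leq C$ and $\int U_j\dd\mu_0\to0$. The bound \eqref{segment} is uniform in $j$, so \eqref{logratio} holds with a constant independent of $j$. For any $V_j\in\mathcal N^j$, the variables $\log^+(q/p_{V_j})(\Delta,X_0,X_\Delta)$ are therefore uniformly integrable, and they tend to zero in probability. Thus $\sup_{\mathcal N^j}\KL\to0$.

Each $\mathcal N^j$ has positive prior mass. Letting $j=j(n)\to\infty$ and $\eps_n\to0$ slowly, we can apply Lemma \ref{lemposterior} with some $T_n=o(n)$. This proves consistency.

For the remaining assertions, take any sequence of potentials in $\widetilde{\mathcal X}$ with $\h(V)\to0$, and use the notation of Lemma \ref{lemtransfer}, with $c_V$ chosen for the unit cube. By \eqref{thetasmall}, the constant for any larger cube differs from this one by $o(1)$. So $\rho\to\pi_0$ locally in measure, and $z=\min(\sqrt\rho,\sqrt{\pi_0})\to\sqrt{\pi_0}$ in $L_2$. For $0\leq f\leq1$,
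\begin{equation*}
P^V_tf=\rho^{-1/2}S^{t/\Delta}(\sqrt\rho f)\geq\rho^{-1/2}S^{t/\Delta}(zf).
\end{equation*}
By \eqref{calculus} the right-hand side tends to $Q_tf$ locally in measure. The same applies to $1-f$. Hence $P^V_tf\to Q_tf$ in $L_1(\mu_0)$, and \eqref{alllags} follows.

To prove (2), we show that the existence of such a sequence forces $a\leq I$. Let $u_V$ be the function of Lemma \ref{lemtransfer} for $f=1$. Then $\sqrt\rho\,u_V\to\sqrt{\pi_0}$ in $L_2$ and $\int\rho|\nabla u_V|^2\to0$. Let $g$ be smooth with compact support, and let $F_t(\lambda)=(1-\lambda^{t/\Delta})/t\leq-\Delta^{-1}\log\lambda$. By the spectral theorem,
\begin{equation*}
\bigl\langle g\sqrt\rho\,u_V,F_t(S)(g\sqrt\rho\,u_V)\bigr\rangle\leq\frac12\int\rho|\nabla(gu_V)|^2.
\end{equation*}
Passing to the limit with \eqref{calculus}, we get $t^{-1}\int g(g-Q_tg)\dd\mu_0\leq\frac12\int|\nabla g|^2\dd\mu_0$. Letting $t\to0$ gives $\int\nabla g\cdot a\nabla g\,\dd\mu_0\leq\int|\nabla g|^2\dd\mu_0$. Taking $g(x)=\phi(x)\sin(Nv\cdot x)$ and letting $N\to\infty$ yields $a\leq I$.
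\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdrift}]
Combine Theorem \ref{thmcons}(1) with Proposition \ref{proplower}(1) for $p=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrate}]
We first bound the small ball probability of $G$. On a unit cube $J$, the unit ball of $H^\alpha(J)$ has metric entropy $O(t^{-d/(\alpha-1)})$ at radius $t$ in $\mathcal C^1(J)$, see \cite{birman}. By \cite{li}, entropy $O(t^{-\gamma})$ with $\gamma<2$ for the unit ball of the reproducing kernel Hilbert space implies that minus the logarithm of the small ball probability is $O(t^{-2\gamma/(2-\gamma)})$. Here $2\gamma/(2-\gamma)=2d/(2\alpha-2-d)\leq2d$. So
\begin{equation*}
-\log\Pi(\|Z\|_{\mathcal C^1(J)}\leq t)\leq Ct^{-2d}
\end{equation*}
for small $t$, and by Gaussian tail bounds for all $t>0$. The Gaussian correlation inequality \citep{royen} says that symmetric convex events are positively correlated. Applying it to the cubes $j+[0,1]^d$, we obtain
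\begin{equation*}
-\log\Pi(\|G\|_{\mathbb B}<\eps)\leq C\sum_{j\in\mathbb Z^d}\bigl(\eps(1+|j|)^m\bigr)^{-2d}\leq C\eps^{-2d}\leq C\eps^{2-6\alpha}.
\end{equation*}

Let $\eps_n=n^{-1/(6\alpha)}$, so that $n\eps_n^2=\eps_n^{2-6\alpha}$. Since $\|G_\eps\|_{\mathbb H}\leq C\ell^m\|G_\eps\|_{H^\alpha}$, the Cameron--Martin inequality and Proposition \ref{propupper} give
\begin{equation*}
-\log\Pi(\mathcal N_{\eps_n})\leq\tfrac12\|G_{\eps_n}\|^2_{\mathbb H}-\log\Pi(\|G\|_{\mathbb B}<\eps_n)\leq n\eps_n^2(\log n)^C.
\end{equation*}
Therefore Lemma \ref{lemposterior} applies with $T_n=n\eps_n^2(\log n)^{C}$, for a larger $C$. This gives the upper bound in \eqref{rate}, and then \eqref{blowup} follows from Proposition \ref{proplower}(1).

The same lemma shows that, with posterior probability tending to one, $V$ is uniformly within $\eps_n$ of a function $\widetilde V$ with
\begin{equation*}
\|\widetilde V\|_{H^\alpha(\Lambda)}\leq C\sqrt{T_n}\leq\eps_n^{1-3\alpha}(\log n)^C.
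\end{equation*}
By Proposition \ref{proplower}(2), such a $V$ cannot satisfy $\h(V)\leq\eps_n(\log n)^{-C'}$ if $C'$ is large. This is the lower bound in \eqref{rate}.
\end{proof}

\appendix
\section{}
\label{appA}

The weight $\omega$ in \eqref{walls} is not bounded below uniformly in $\eps$. The first lemma shows that \eqref{segment} is an adequate substitute. Its last part uses Nash's logarithmic argument, in the form given by \cite{fabes}.

\begin{appxlem}
\label{lemnash}
Let $\omega\leq1$ be smooth, with bounded gradient and positive infimum. Suppose that, for some orthonormal basis, the integral of $1/\omega$ over every unit segment parallel to a basis vector is at most $K$. Let $U=-\frac12\log\omega$, and let $k_t(x,y)\omega(y)$ be the transition density of \eqref{sde} with potential $U$. Then, with constants depending only on $K$, $d$ and $\Delta$:
\begin{enumerate}[(1)]
\item $\|f(\cdot+z)-f\|_2^2\leq C|z|\int\omega|\nabla f|^2$ for $|z|\leq1$ and $f\in H^1(\R^d)$;
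\item $k_t(x,y)\leq Ct^{-2d}e^{-c|x-y|^2/t}$, and hence $\ex^U_x|X_t-x|^2\leq C$, for $0<t\leq\Delta$;
\item if $V=U+V_1\in\mathcal X$, $|V_1(0)|\leq K$ and $|\nabla V_1(x)|\leq K(1+|x|)$, then
\begin{equation*}
p_V(\Delta,x,y)\geq\omega(y)\exp\bigl(-C(1+|x|+|y|)^{d+2}\bigr).
\end{equation*}
\end{enumerate}
\end{appxlem}

\begin{proof}
We use coordinates in the given basis. For a basis vector $v$ and $0<t\leq1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|f(y+tv)-f(y)|^2\leq K\int_0^t(\omega|\nabla f|^2)(y+sv)\dd s.
\end{equation*}
Integrating over $y$ and changing one coordinate at a time proves (1).

By the same inequality, $\omega$ has integral at least $c$ over every unit ball. Multiply $f(y)^2\leq2f(y+z)^2+2|f(y+z)-f(y)|^2$ by $\omega(y+z)$, and integrate over $y$ and $|z|\leq1$. This bounds $\|f\|_2^2$ by $C\int\omega(f^2+|\nabla f|^2)$. By (1), the same quantity bounds $\|f\|^2_{H^{1/4}}$. The Sobolev embedding and $\omega\leq1$ now give
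\begin{equation*}
\|f\|^2_{L_{2\nu/(\nu-2)}(\omega\dd y)}\leq C\int\omega(f^2+|\nabla f|^2),\qquad\nu=4d.
\end{equation*}
This implies the Nash inequality of dimension $\nu$, and hence the bound $k_t(x,y)\leq Ct^{-\nu/2}e^{-c|x-y|^2/t}$ for $t\leq\Delta$; see Theorem 3.25 in \cite{cks}. This is (2).

For (3), let $R\geq1$. Let $m$ be the probability measure with density $Z^{-1}\omega\varphi$, where $\varphi(y)=\prod_ie^{-|y_i|/R}$. The normalising constant $Z$ is of order $R^d$. On a line parallel to a coordinate axis we have, for $t>0$,
\begin{equation*}
|f(t)-f(0)|^2\leq\int_0^t\frac{e^{s/2R}}\omega\dd s\int_0^t\omega f'^2e^{-s/2R}\dd s\leq CRe^{t/2R}\int_0^t\omega f'^2e^{-s/2R}\dd s,
\end{equation*}
and similarly for $t<0$. Integrate against $e^{-|t|/R}\dd t$, apply the Efron--Stein inequality to the product density proportional to $\varphi$, and use $\omega\leq1$. The result is
\begin{equation}
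\label{poincare}
\operatorname{Var}_m(f)\leq CR^2\int|\nabla f|^2\dd m.
\end{equation}

Let $k^V_t(x,y)=p_V(t,x,y)e^{2V(y)}$, which is symmetric. Fix $|x|\leq R$, and put $w_t=\log k^V_t(x,\cdot)$ and $N_x(t)=\int w_t\dd m$. Then
\begin{equation*}
\partial_tw=\frac1{2\omega}\dv(\omega\nabla w)-\nabla V_1\cdot\nabla w+\frac12|\nabla w|^2.
\end{equation*}
We integrate by parts, which is justified by a cut-off because $w_t$ grows at most quadratically (Remark \ref{rembasic}). With \eqref{poincare} we get
\begin{equation}
\label{nashG}
N_x'\geq\frac14\int|\nabla w|^2\dd m-\int\bigl|\tfrac12\nabla\log\varphi+\nabla V_1\bigr|^2\dd m\geq cR^{-2}\operatorname{Var}_m(w_t)-CR^2.
\end{equation}

Let $\Delta/4\leq t\leq\Delta/2$. By (2), a ball $B$ of fixed radius around $x$ has $P^U_t(x,B)\geq1/2$. The set $E=\{y\in B:w_t(y)<-AR^2\}$ has $P^V_t(x,E)\leq e^{(C-A)R^2}$. By \eqref{girsanov}, (2) and the entropy inequality,
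\begin{equation*}
P^U_t(x,E)\log\frac1{P^V_t(x,E)}\leq CR^2+\log2.
\end{equation*}
So $P^U_t(x,E)\leq1/4$ for a large constant $A$. As $k_t\leq C$, it follows that $\int_{B\setminus E}\omega\geq c$, and so $m(B\setminus E)\geq cR^{-d}$. Now \eqref{nashG} becomes
\begin{equation*}
N_x'\geq cR^{-d-2}(-AR^2-N_x)_+^2-CR^2\quad\text{on }[\Delta/4,\Delta/2].
\end{equation*}
Whatever the initial value, this Riccati inequality forces $N_x(\Delta/2)\geq-CR^{d+2}$. For $|x|,|y|\leq R$, the semigroup property and Jensen's inequality give
\begin{align*}
k^V_\Delta(x,y)&\geq Z\int k^V_{\Delta/2}(x,\cdot)k^V_{\Delta/2}(y,\cdot)e^{-2V_1}\dd m\\
&\geq Z\exp\bigl(N_x(\Delta/2)+N_y(\Delta/2)-CR^2\bigr).
\end{align*}
Taking $R=1+|x|+|y|$ proves (3).
\end{proof}

In the rest of this appendix we work under the hypotheses of Proposition \ref{propupper}. We use \eqref{walls}--\eqref{segment} and write $P_t=P^{V_\eps}_t$. Kernels act on measures from the right. The next lemma compares $P_t$ with $Q_t$ for a smooth initial law. It combines a first-order corrector \citep{blp} with a version of the relative entropy method of \cite{yau}.

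\begin{appxlem}
\label{lemsmooth}
For $0<s\leq t\leq\Delta$ and $x\in\R^d$,
\begin{equation*}
\h(\delta_xQ_sP_{t-s},\delta_xQ_t)\leq C\eps s^{-C}(1+|x|)^C.
\end{equation*}
\end{appxlem}

\begin{proof}
Write $q_t=q(t,x,\cdot)$, which is smooth and positive. Let $\M$ stand for any expression of the form $C(1+|y|^2+\sum_{j=1}^N|\nabla^j\log q_t(y)|^2)^N$.

Under Assumption \ref{standing}, the Malliavin integration by parts formula
\begin{equation*}
\ex_x[\partial^\beta f(X_t)]=\ex_x[f(X_t)H_\beta]
\end{equation*}
holds for \eqref{truth} and every multi-index $\beta$, and each moment of $H_\beta$ is at most $Ct^{-C}(1+|x|)^C$; see \cite{ks} or Chapter 2 of \cite{nualart}. Up to sign, $\partial^\beta q_t/q_t$ is the conditional expectation of $H_\beta$ given $X_t$. Hence $\int q_t\M\leq Ct^{-C}(1+|x|)^C$. The derivatives of $q_t\M$ are again bounded by expressions $q_t\M$. The embedding $W^{d,1}(J)\subset L_\infty(J)$, summed over the unit lattice cubes $J$, therefore gives
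\begin{equation}
\label{supsum}
\sum_J\sup_Jq_t\M\leq Ct^{-C}(1+|x|)^C.
\end{equation}
Put $\lambda=\eps^2+\sum_k1_k+\eps^{-2}\sum_{k\neq l}1_k1_l$. By \eqref{volumes} and \eqref{supsum}, for $s\leq t\leq\Delta$,
\begin{equation}
\label{small}
\int\lambda q_t\M\leq C\eps^2s^{-C}(1+|x|)^C.
\end{equation}

\emph{The corrector.} Let $u=q_t/\pi_0$ and $\xi=a\nabla u$, so that $\pi_0\partial_tu=\frac12\dv(\pi_0\xi)$. Let $\chi$ be the periodic function with $\chi'=\psi-1$ and $\chi(0)=0$. Then $|\chi|\leq1$. Define
\begin{equation*}
\hat u=u+\eps\eta\sum_k\chi\Bigl(\frac{e_k\cdot y}\eps\Bigr)r_k\,e_k\cdot\xi,\qquad\eta=\bigl(1+A^2\eps^2|\nabla\log u|^2\bigr)^{-1},
\end{equation*}
with the constant $A$ so large that $u/2\leq\hat u\leq3u/2$. We have $1-\eta\leq\eps^2\M$, and both $|\hat u-u|$ and $|\partial_t(\hat u-u)|$ are at most $\eps u\M$. With $\rho=\pi_0\omega$, this gives
\begin{equation}
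\label{hatclose}
\h^2(q_t,\rho\hat u)\leq\int\lambda q_t\M.
\end{equation}
By \eqref{decomp}, $\nabla u=\xi+\sum_kr_k(e_k\cdot\xi)e_k$. Differentiating $\hat u$, we find
\begin{equation*}
\omega\nabla\hat u=\xi^*+O\bigl((\eps\omega+\eps^2)u\M\bigr),\qquad\xi^*=\omega\Bigl(\xi+\sum_kr_k\psi_k(e_k\cdot\xi)e_k\Bigr).
\end{equation*}
Let $\xi_k=\xi-(e_k\cdot\xi)e_k$ and $\hat\xi=\xi-\sum_k1_k\xi_k$. Outside the slabs, $\xi^*=\hat\xi$. At points that lie in a slab of the $k$th family and of no other, $\xi^*-\hat\xi=\omega\xi_k$. Everywhere, $|\xi^*-\hat\xi|\leq C|\xi|$. As $\omega\geq c\eps^2$, we conclude that
\begin{equation}
\label{flux}
\omega^{-1}|\hat\xi-\omega\nabla\hat u|^2\leq\lambda u^2\M.
\end{equation}
Since $1_k$ depends only on $e_k\cdot y$ and $\xi_k\perp e_k$, we have $\dv(\pi_01_k\xi_k)=1_k\dv(\pi_0\xi_k)$ in the sense of distributions. Let $L=\frac1{2\rho}\dv(\rho\nabla\cdot)$ be the generator of $P_t$. Then
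\begin{equation*}
\rho(\partial_t-L)\hat u=S_1+S_2+\dv F,
\end{equation*}
where
\begin{gather*}
S_1=\rho\,\partial_t(\hat u-u),\qquad S_2=\pi_0(\omega-1)\partial_tu+\frac12\sum_k1_k\dv(\pi_0\xi_k),\\
F=\frac12\pi_0(\hat\xi-\omega\nabla\hat u).
\end{gather*}
By the bounds above and \eqref{flux},
\begin{equation}
\label{residual}
\frac{S_1^2}{\rho\hat u}+|S_2|+\frac{|F|^2}{\rho\hat u}\leq\lambda q_t\M.
\end{equation}

\emph{The comparison.} Let $\rho v$ be the density of $\delta_xQ_sP_{t-s}$, so that $\partial_tv=Lv$. Put $g=v/\hat u$ and
\begin{equation*}
\Phi(g)=\frac{(g-1)^2}{g+1},\qquad\Psi(g)=\Phi(g)-g\Phi'(g)=\frac{(1-g)(1+3g)}{(1+g)^2}.
\end{equation*}
Then $|\Psi|\leq3$ and $\Psi^2\leq9\Phi$. Since $\Phi''=8/(1+g)^3$ and $\Psi'=-g\Phi''$, also $\Psi'^2\leq8\Phi''$. The quantity $\mathcal I(t)=\int\rho\hat u\Phi(g)$ lies between $\h^2(\rho v,\rho\hat u)$ and twice that value. A direct computation gives
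\begin{equation*}
(\partial_t-L)(\hat u\Phi(g))=-\tfrac12\hat u\Phi''(g)|\nabla g|^2+\Psi(g)(\partial_t-L)\hat u.
\end{equation*}
Integrate this against $\rho$. There is no contribution from infinity, because $\hat u\Phi(g)\leq\hat u+v$ is integrable and $L\zeta_0(\cdot/R)$ tends to zero boundedly as $R\to\infty$. Using Young's inequality and \eqref{residual}, we obtain
\begin{align*}
\mathcal I'&=-\frac12\int\rho\hat u\Phi''(g)|\nabla g|^2+\int(S_1+S_2)\Psi(g)-\int\Psi'(g)F\cdot\nabla g\\
&\leq C\mathcal I+\int\lambda q_t\M.
\end{align*}
At time $s$ we have $\rho v=q_s$, so \eqref{hatclose} bounds $\mathcal I(s)$. Gronwall's lemma and \eqref{small} give $\mathcal I(t)\leq C\eps^2s^{-C}(1+|x|)^C$. The triangle inequality and \eqref{hatclose} at time $t$ complete the proof.
\end{proof}

It remains to remove the initial smoothing $Q_s$. Simply taking $s$ small would lose a power of $\eps$. We avoid the loss by using reversibility.

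\begin{appxlem}
\label{lempoint}
We have $\h(V_\eps)\leq C\eps$.
\end{appxlem}

\begin{proof}
Let $N$ be an even integer, to be fixed below. Put $\tau=\Delta/N$, $P=P_\tau$, $Q=Q_\tau$ and $D=P-Q$. For a kernel $K$, write $[K]$ for the measure $\mu_0(\dd x)K(x,\dd y)$. We must show that $\h([P^N],[Q^N])\leq C\eps$. Since $\omega\mu_0$ is invariant under $P_t$, \eqref{mass} gives
\begin{equation}
\label{almost}
\|\mu_0P_t-\mu_0\|\leq C\eps^2\quad\text{for all }t.
\end{equation}

\emph{Step 1. Every word $w$ of length $N$ in $P$ and $Q$ that contains a $Q$ satisfies $\h([w],[Q^N])\leq C\eps$.}

The sub-Markov kernel $\bar P(x,\dd y)=\omega(x)P(x,\dd y)$ is symmetric with respect to $\mu_0$, and so is $Q$. By \eqref{mass}, replacing $P$ by $\bar P$ in a word changes $[w]$ by $O(\eps^2)$ in total variation, and hence by $O(\eps)$ in Hellinger distance. Lemma \ref{lemsmooth} thus gives $\h([Q\bar P],[QQ])\leq C\eps$. Exchanging the two variables, we get $\h([\bar PQ],[QQ])\leq C\eps$ as well.

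If $A$ and $B$ are words in $\bar P$ and $Q$, then $[AKB]$ is the image of $[K]$ under the sub-Markov kernel $A^*\otimes B$, where $A^*$ is the reversed word. So changing a letter $\bar P$ that stands next to a $Q$ into $Q$ costs at most $C\eps$. Fewer than $N$ such changes lead to $Q^N$.

\emph{Step 2. There are $c_0,c_1>0$, independent of $N$, such that $\|\delta_zP_sD\|\leq\eps^{c_0}$ for $s=\eps^{c_1}$, all $|z|\leq\ell$ and all small $\eps$.}

Let $k=k_s(z,\cdot)$ be as in Lemma \ref{lemnash}. By Pinsker's inequality, \eqref{girsanov} and Lemma \ref{lemnash}(2),
\begin{equation*}
\|\delta_zP_s-\omega k\|\leq C\ell\sqrt s.
\end{equation*}
By the spectral theorem, $\int\omega|\nabla k|^2\leq Cs^{-1}k_s(z,z)\leq Cs^{-C}$. Let $\bar k$ be the convolution of $k$ with a standard mollifier of radius $r<1$. We use Lemma \ref{lemnash}(1) on $\{|y-z|\leq2\}$, and Lemma \ref{lemnash}(2) outside this ball and on the slabs. This gives
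\begin{equation*}
\|\omega k-\bar k\|\leq C(\eps^2+\sqrt r)s^{-C}+Cs.
\end{equation*}
For $0<s'\leq\Delta/2$, with $\mathcal L^*$ the adjoint of $\mathcal L$ for Lebesgue measure,
\begin{equation*}
\|\bar k-\bar kQ_{s'}\|\leq s'\|\mathcal L^*\bar k\|_1\leq C\ell s'r^{-2}s^{-C}.
\end{equation*}
Finally, Lemma \ref{lemsmooth} gives $\|\bar kQ_{s'}D\|\leq C\eps(\ell/(ss'))^C$. None of these constants depends on $N$. The claim follows on taking $r=\eps^{c_2}$ and $s'=\eps^{c_3}$, where first $c_3$, then $c_2$ and then $c_1$ is chosen small enough.

\emph{Step 3. If $N$ is large enough, then $\|[D^N]\|\leq C\eps^2$.}

We may assume that $c_0<1$. Let $1_B$ denote multiplication by the indicator of $B=\{|z|\leq\ell\}$. Write $D^2=PD-QD=E+E'$, where
\begin{equation*}
E=P_{\tau-s}1_BP_sD-1_BQD
\end{equation*}
and $E'$ is the same expression with $B^c$ in place of $B$. By Step 2 and Lemma \ref{lemsmooth}, $\sup_x\|\delta_xE\|\leq2\eps^{c_0}$ for small $\eps$. Fix $N\geq4/c_0$. Then $\|[E^{N/2}]\|\leq C\eps^2$. Moreover,
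\begin{equation*}
D^N-E^{N/2}=\sum_{i<N/2}D^{2i}E'E^{N/2-1-i}.
\end{equation*}
In each term, dominate $D^{2i}$ by $(P+Q)^{2i}$. By \eqref{almost}, the mass that reaches $B^c$ from $\mu_0$ is at most $C(\eps^2+\mu_0(B^c))\leq C\eps^2$. This proves the claim.

\emph{Step 4.} Expanding $(P-Q)^N$ and using $(1-1)^N=0$, we have
\begin{equation*}
P^N-Q^N=D^N-\sum_w\pm(w-Q^N),
\end{equation*}
where the sum is over the words of Step 1. Let $\gamma$ be the density of $[Q^N]$, and for a signed density $f$ put $\mathcal J(f)=\int f^2/(\gamma+|f|)$. Then $\mathcal J(f+f')\leq2\mathcal J(f)+2\mathcal J(f')$ and $\mathcal J(f)\leq\|f\|$. For $f\geq0$, the quantities $\mathcal J(f-\gamma)$ and $\h^2(f,\gamma)$ agree up to universal factors. Steps 1 and 3 now give $\h^2([P^N],[Q^N])\leq C\eps^2$.
\end{proof}

\section{}
\label{appB}

A small value of $\h(V)$ need not make $\pi_V$ close to $\pi_0$, since $V$ may have deep wells that are rarely visited. The next lemma extracts what it does imply.

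\begin{appxlem}
\label{lemtransfer}
Let Assumption \ref{standing} hold, let $\Lambda$ be a cube, and let $V\in\widetilde{\mathcal X}$ satisfy $\h(V)\leq\eps$. There is a constant $c_V$ such that $\theta=V-V_0-c_V$ satisfies
\begin{equation}
\label{thetasmall}
\int_\Lambda\min(\theta^2,1)\dd x\leq C_\Lambda\eps^2.
\end{equation}
Put $\rho=\pi_0e^{-2\theta}$ and $S=\rho^{1/2}P^V_\Delta\rho^{-1/2}$, a non-negative self-adjoint contraction of $L_2(\dd x)$. For bounded measurable $f$, let $u=Q_\Delta f$ and $u_V=\rho^{-1/2}S(\sqrt{\pi_0}f)$. Then
\begin{equation}
\label{uclose}
\|\sqrt\rho\,u_V-\sqrt{\pi_0}\,u\|_2\leq2\eps\|f\|_\infty.
\end{equation}
As $\eps\to0$, uniformly in $V$, we have for every continuous $F$ on $[0,1]$
\begin{gather}
\label{calculus}
\|F(S)(\sqrt{\pi_0}f)-\sqrt{\pi_0}F(Q_\Delta)f\|_2\to0,\\
\label{energy}
\int\rho|\nabla u_V|^2\dd x\to\int\nabla u\cdot a\nabla u\,\dd\mu_0.
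\end{gather}
\end{appxlem}

\begin{proof}
We drop $\Delta$ from the transition densities. The function $\gamma(x,y)=\pi_0(x)q(x,y)$ is symmetric, and $e(x,y)=\sqrt{\pi_0(x)p_V(x,y)}-\sqrt{\gamma(x,y)}$ has $\|e\|_2\leq\eps$. By reversibility of \eqref{sde}, the function $e^{-\theta(x)}(\sqrt\gamma+e)(x,y)$ is symmetric, whatever the value of $c_V$. Therefore
\begin{equation*}
\sqrt{\gamma(x,y)}\,\Bigl|\tanh\frac{\theta(x)-\theta(y)}2\Bigr|\leq|e(x,y)|+|e(y,x)|.
\end{equation*}
Since $\gamma$ is bounded below on $\Lambda^2$, we get $\iint_{\Lambda^2}\min(|\theta(x)-\theta(y)|^2,1)\leq C\eps^2$. Choose $y$ for which the integral over $x$ is at most its average, and choose $c_V$ so that $\theta(y)=0$. This gives \eqref{thetasmall}.

The kernel of $S$ is $\sqrt{p_V(x,y)p_V(y,x)}$. Hence
\begin{equation*}
S(\sqrt{\pi_0}f)(x)-\sqrt{\pi_0(x)}u(x)=\int\Bigl(\sqrt{p_V(x,y)}\,e(y,x)+\sqrt{q(x,y)}\,e(x,y)\Bigr)f(y)\dd y,
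\end{equation*}
and \eqref{uclose} follows from the Cauchy--Schwarz inequality. Iterating \eqref{uclose} gives \eqref{calculus} for polynomials, and Weierstrass' theorem gives it in general. Finally, let $F(\lambda)=-2\Delta^{-1}\lambda^2\log\lambda$. By the spectral theorem, the two sides of \eqref{energy} are $\langle\sqrt{\pi_0}f,F(S)(\sqrt{\pi_0}f)\rangle$ and $\int fF(Q_\Delta)f\,\dd\mu_0$. So \eqref{energy} follows from \eqref{calculus}.
\end{proof}

The following lemma is the source of the lower bounds. It says that the small set on which $V$ departs from $V_0$ cannot be enclosed by a surface of area much less than $1/\eps$. We write $\Per(E)$ for the perimeter of $E$ in the interior of $\Lambda$.

\begin{appxlem}
\label{lemperimeter}
Let Assumption \ref{standing} hold with $a\leq I$ and $a\not\equiv I$. There are a cube $\Lambda$ and constants $\delta\in(0,1/4)$ and $c>0$ such that the following holds for all small $\eps$. If $\h(V)\leq\eps$ and $\theta$ is as in Lemma \ref{lemtransfer}, then every measurable $E\subset\Lambda$ with $|E|\leq\eps$ that contains $\Lambda\cap\{|\theta|>4\delta\}$ has $\Per(E)\geq c/\eps$.
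\end{appxlem}

\begin{proof}
The functions $Q_\Delta f$ with $f$ bounded are smooth, and they are dense in the domain of the Dirichlet form of $\mathcal L$. As $I-a$ is non-negative and not identically zero, one of them, say $u=Q_\Delta f$, satisfies
\begin{equation*}
A':=\int\nabla u\cdot a\nabla u\,\dd\mu_0<\int|\nabla u|^2\dd\mu_0.
\end{equation*}
Choose a cube $\Lambda$, a smooth function $0\leq\phi\leq1$ supported in its interior, and $\delta\in(0,1/4)$, so that $A:=\int\phi|\nabla u|^2\dd\mu_0>e^{8\delta}A'$. Put $\Xi=\phi\pi_0\nabla u$, $\Omega=\Lambda\setminus E$ and $w=u-u_V$.

On $\Omega$ we have $\pi_0\leq e^{8\delta}\rho$ and $|\sqrt\rho-\sqrt{\pi_0}|\leq C\min(|\theta|,1)$. So Lemma \ref{lemtransfer} gives
\begin{equation}
\label{wbounds}
\|w\|_{L_2(\Omega)}\leq C\eps,\qquad\|\nabla w\|_{L_2(\Omega)}\leq C.
\end{equation}
By \eqref{energy}, $|E|\leq\eps$ and the Cauchy--Schwarz inequality, there is $c_0>0$ such that for small $\eps$
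\begin{equation*}
\int_\Omega\nabla w\cdot\Xi\geq A-\sqrt{e^{8\delta}AA'}-o(1)\geq2c_0.
\end{equation*}
Let $\bar w$ be $w$ truncated at the levels $\pm K\eps$. By \eqref{wbounds}, the set $\Omega\cap\{|w|>K\eps\}$ has measure at most $C/K^2$, and so $\int_\Omega|\nabla(w-\bar w)|\leq C/K$. Thus $\int_\Omega\nabla\bar w\cdot\Xi\geq c_0$ for a large fixed $K$. On the other hand, by the definition of the perimeter, applied to mollifications of $\bar w\Xi$,
\begin{equation*}
\int_\Omega\nabla\bar w\cdot\Xi=\int_\Omega\dv(\bar w\Xi)-\int_\Omega\bar w\dv\Xi\leq CK\eps(\Per(E)+1).
\end{equation*}
The last two bounds prove the lemma.
\end{proof}

The last lemma combines the sieves of \cite{vv} with the martingale argument of \cite{walker}. The use of prior mass to bound contraction rates from below, as in the proof of Theorem \ref{thmrate}, is due to \cite{castillo}. We write $\mathbb H_1$ and $\mathbb B_1$ for the unit balls of the reproducing kernel Hilbert space of $G$ and of $\mathbb B$.

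\begin{appxlem}
\label{lemposterior}
Let Assumption \ref{standing} hold and let $\Pi$ be Gaussian with full support. Suppose that $T_n\geq n\eps_n^2\to\infty$, that $-\log\Pi(\|G\|_{\mathbb B}<\eps_n)=O(T_n)$, and that there are measurable sets $\mathcal A_n\subset\mathcal X$ with
\begin{equation*}
-\log\Pi(\mathcal A_n)+\sup_{V\in\mathcal A_n}\bigl(\mathrm K(V)+n\KL(V)\bigr)=o(T_n).
\end{equation*}
Then, for some constant $C$,
\begin{equation*}
\Pi_n\bigl(\h(V)^2\leq CT_n/n\ \text{ and }\ G\in C\sqrt{T_n}\,\mathbb H_1+\eps_n\mathbb B_1\bigr)\to1.
\end{equation*}
\end{appxlem}

\begin{proof}
Let $L_n(V)$ be the ratio of the likelihood in \eqref{bayes} to the true joint density of the data. Then $\ex_0L_n=1$, and so $\ex_0(\log L_n)^-\leq\mathrm K(V)+n\KL(V)+1$. Jensen's inequality on $\mathcal A_n$ and Markov's inequality show that $\int L_n\dd\Pi\geq e^{-T_n}$ with probability tending to one.

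Let $\mathcal S_n$ be the set of $V$ with $G\in C_1\sqrt{T_n}\,\mathbb H_1+\eps_n\mathbb B_1$. For large $C_1$, Borell's inequality gives $\Pi(\mathcal S_n^c)\leq e^{-2T_n}$, and $\mathcal S_n$ is covered by $e^{CT_n}$ balls of radius $3\eps_n$ in $\mathbb B$; see the proof of Theorem 2.1 in \cite{vv}. Since $\ex_0\int_{\mathcal S_n^c}L_n\dd\Pi=\Pi(\mathcal S_n^c)$, we get $\Pi_n(\mathcal S_n^c)\to0$.

Partition $B_n=\mathcal S_n\cap\{\h(V)^2>C_2T_n/n\}$ into at most $e^{CT_n}$ sets of diameter at most $6\eps_n$. Let $A$ be one of them, with $\Pi(A)>0$. Pick $V_A\in A$ and put
\begin{equation*}
\phi(x)=\tfrac14\h^2\bigl(q(\Delta,x,\cdot),p_{V_A}(\Delta,x,\cdot)\bigr)\in[0,1/2].
\end{equation*}
By \eqref{girsanov} and convexity, every mixture $\bar p$ of the densities $p_V(\Delta,x,\cdot)$, $V\in A$, has squared Hellinger distance at most $18\Delta\eps_n^2$ from $p_{V_A}(\Delta,x,\cdot)$. Therefore
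\begin{equation*}
\int\sqrt{\bar p(y)q(\Delta,x,y)}\,\dd y\leq\exp\bigl(-\phi(x)+9\Delta\eps_n^2\bigr).
\end{equation*}
The ratio $\int_AL_{i+1}\dd\Pi/\int_AL_i\dd\Pi$ equals $\bar p/q$ at $(X_{i\Delta},X_{(i+1)\Delta})$, for a mixture determined by the past. With $\Sigma=\sum_{i<n}\phi(X_{i\Delta})$, successive conditioning gives
\begin{equation}
\label{walker}
\ex_0\Bigl[\Bigl(\int_AL_n\dd\Pi\Bigr)^{1/2}e^\Sigma\Bigr]\leq e^{9\Delta n\eps_n^2}.
\end{equation}

By Assumption \ref{standing}(d), $\mu_0$ satisfies a Poincar\'e inequality, see \cite{bakry}. As $a\geq cI$, there is $\kappa>0$ with $0\leq Q_\Delta\leq(1-\kappa)I+\kappa\,1\otimes1$ on $L_2(\mu_0)$. Hence
\begin{align*}
\ex_0e^{-\Sigma}&\leq\|e^{-\phi/2}Q_\Delta e^{-\phi/2}\|_{L_2(\mu_0)\to L_2(\mu_0)}^{n-1}\\
&\leq\Bigl(1-\kappa+\kappa\int e^{-\phi}\dd\mu_0\Bigr)^{n-1}\leq e^{-cC_2T_n}.
\end{align*}
With \eqref{walker} and the Cauchy--Schwarz inequality, $\ex_0(\int_AL_n\dd\Pi)^{1/4}\leq e^{(C-cC_2)T_n}$. Summing over $A$ gives a bound of the same form for $\ex_0(\int_{B_n}L_n\dd\Pi)^{1/4}$. For large $C_2$, Markov's inequality shows that $\int_{B_n}L_n\dd\Pi\leq e^{-2T_n}$ with probability tending to one. Thus $\Pi_n(B_n)\to0$.
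\end{proof}

\end{document}
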